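# The tails of the Durham–Gallant estimator and their effect on pseudo-marginal smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Durham–Gallant (modified Brownian bridge) estimator of a diffusion transition density as the Euler step $\varepsilon$ tends to zero. For uniformly elliptic diffusions with bounded coefficients, in any dimension, we determine its critical moment and its tail index exactly. They are the Hölder conjugates of the best constants in two nonlinear Hardy inequalities, and they depend only on the diffusion matrix and the endpoint. Subcritical moments stay bounded, whereas supercritical ones grow at least exponentially in $1/\varepsilon$. The variance stays bounded if the diffusion matrix varies by a factor less than two, and this constant is optimal. For square-root and similar models, no moment of order above one stays bounded. We deduce sharp conditions under which the pseudo-marginal PaRIS keeps a bounded variance as its bias is reduced.

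## 1. Introduction

Let $(X_t)_{t\ge0}$ be a diffusion in $\mathbb R^d$ with drift $b$ and diffusion matrix $a=\sigma\sigma^\intercal$, observed at intervals of length $\delta$. For an integer $K\ge2$, put $\varepsilon=\delta/K$. Let $\bar q_\varepsilon(z,\cdot)$ be the density of $N(z+\varepsilon b(z),\varepsilon a(z))$, and let $q^\varepsilon(x,v)$ be the transition density of $K$ such Euler steps.

Durham and Gallant [6] estimate $q^\varepsilon(x,v)$ by importance sampling from the *modified Brownian bridge*. Indexing states by the number of remaining steps, one sets $z_K=x$, $z_0=v$, and
$$
z_{k-1}=z_k+\frac{v-z_k}{k}+\sqrt{\varepsilon\,\frac{k-1}{k}}\;\sigma(z_k)\,\xi_k,\qquad k=K,\dots,2, \tag{1.1}
$$
where the $\xi_k$ are independent standard normal vectors. If $r^\varepsilon$ denotes the density of the imputed states, the weight
$$
W=\frac{\prod_{k=1}^K\bar q_\varepsilon(z_k,z_{k-1})}{r^\varepsilon(z_{K-1},\dots,z_1)} \tag{1.2}
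$$
has mean $q^\varepsilon(x,v)$. The estimator $\hat q_L$ is the average of $L$ independent copies of $W$. The construction is a standard tool for multivariate models that cannot be transformed to have constant volatility; see, e.g., [8].

Gloaguen, Le Corff and Olsson [7] use $\hat q_L$ as the leading example for their pseudo-marginal version of the particle-based, rapid incremental smoother (PaRIS). Their bias bound, of order $n\varepsilon$ after $n$ observations, calls for a small $\varepsilon$. On the other hand, their variance bound contains the relative variance of the estimator, and their rejection-based backward step needs an upper bound on it, a requirement known to be restrictive [10]. Both quantities depend on $\varepsilon$. This raises the question that we answer here: *how heavy is the tail of $W$ when $\varepsilon$ is small?*

Stramer and Yan [12] balance the discretisation and Monte Carlo errors of $\hat q_L$, using a variance bound for constant volatility. Delyon and Hu [4] identify the continuous-time weight for general $\sigma$ and prove an $L^1$ convergence result. The closest work that we know of is [15], which concerns a different family, the continuous-time guided proposals of [11]. It gives a sufficient condition, in terms of averages of $a$ along a line, for moments of their weights to be infinite, and its proof uses the optimality of the constant in Hardy's inequality. The link between Hardy's inequality and heavy-tailed bridge weights thus already appears there. Exact samplers [1] avoid discretisation altogether and do not address (1.2). To our knowledge, neither the critical moment nor the tail index of (1.2) has been determined for state-dependent volatility.

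Our results are the following.

- We identify an exponent $p_{\mathsf m}>1$ such that $\mathbb EW^p$ stays bounded for $p<p_{\mathsf m}$ and grows at least like $e^{c/\varepsilon}$ for $p>p_{\mathsf m}$. We also find the exponential rate.
- We identify an exponent $p_{\mathsf t}\ge p_{\mathsf m}$ such that $\mathbb P(W>t)=t^{-p_{\mathsf t}+o(1)}$ for $1\ll\log t\ll1/\varepsilon$. It determines the rate of convergence of $\hat q_L$. The two exponents may differ, and neither depends on $b$, $x$ or $\delta$.
- We show that $p_{\mathsf t}=1$ for the untransformed Cox–Ingersoll–Ross, Heston and stochastic Lotka–Volterra models.
- In the pseudo-marginal PaRIS, rejection-based backward sampling is at least exponentially slow in $1/\varepsilon$ for every nonconstant $a$. Clipping $W$ makes the cost polynomial, and $p_{\mathsf t}$ determines how much clipping the bias bound tolerates.

Section 2 defines the exponents and Section 3 states the main results. Section 4 treats the PaRIS and Section 5 gives explicit examples. The proofs are in Appendices A–D.

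## 2. Preliminaries

For a symmetric matrix $B$ and a vector $w$, write $B[w]=w^\intercal Bw$. Put $A=a^{-1}$. The law of (1.1) depends on $\sigma$ only through $a$, so we take $\sigma=a^{1/2}$. The $L^q(\mathbb P)$ norm is $\|\cdot\|_q$. Constants $C$ may depend on the model, on the exponents involved and on an upper bound for $|x-v|$, but never on $\varepsilon$.

### 2.1. Model and aim

Upper bounds on $W$ will be proved under the following assumption.

**(H1)** The drift $b$ is bounded and measurable. The matrix $a$ is Lipschitz, and $a_-\mathrm{Id}\le a\le a_+\mathrm{Id}$ for some $0<a_-<a_+<\infty$.

The lower bound on the tail needs only a local version, which (H1) implies with $\mathsf D=\mathbb R^d$.

**(H2)** The points $x,v$ lie in an open connected set $\mathsf D$ on which $b$ is measurable and locally bounded, and $a$ is locally Lipschitz and positive definite. If the bridge leaves $\mathsf D$, then $W\ge0$ is defined by an arbitrary convention.

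### 2.2. Two action functionals

Let $\mathsf S$ be the set of eventually constant sequences $u=(u_k)_{k\ge0}$ in $\mathbb R^d$ with $u_0=0$. For a bounded sequence $B=(B_k)_{k\ge1}$ of symmetric matrices, define
$$
I_B(u)=\sum_{k\ge1}B_k[u_k-u_{k-1}],\qquad
J_B(u)=\sum_{k\ge2}k(k-1)\,B_k\Big[\frac{u_k}{k}-\frac{u_{k-1}}{k-1}\Big],
$$
and $G_B=J_B-I_B$. We drop the subscript when $B_k=A(v+u_k)$, and we write $Q=I_{\mathrm{Id}}$. Informally, the path $v+u$ has likelihood $e^{-I(u)/2\varepsilon}$ under the Euler scheme and $e^{-J(u)/2\varepsilon}$ under the bridge.

**Lemma 2.1.** *For all $u\in\mathsf S$,*
$$
G_B(u)=\sum_{k\ge1}\frac{(B_{k+1}-B_k)[u_k]}{k}. \tag{2.1}
$$
*In particular, $J_B=I_B$ if $B$ is constant. Under (H1), with $u_k=z_{k\wedge K}-v$,*
$$
\log W=\frac{G(u)}{2\varepsilon}+\sum_{k=1}^Kb(z_k)^\intercal A(z_k)(z_{k-1}-z_k)+R_0,\qquad |R_0|\le C. \tag{2.2}
$$

Formula (2.2) is the discrete form of the weight in [4]. The equality $J_B=I_B$ reflects the classical fact that the identity minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$ [3].

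Next, let $\mathsf P$ be the set of Lipschitz, eventually constant paths $\psi:[0,\infty)\to\mathsf D-v$ with $\psi(0)=0$. Define
$$
\mathcal I(\psi)=\int_0^\infty A(v+\psi)[\dot\psi]\,ds,\qquad
\mathcal J(\psi)=\int_0^\infty A(v+\psi)\Big[\dot\psi-\frac{\psi}{s}\Big]\,ds .
$$

**Lemma 2.2.**

(i) *Assume (H1). If $\hat u$ is the piecewise linear interpolant of $u\in\mathsf S$, then*
$$
|I(u)-\mathcal I(\hat u)|+|J(u)-\mathcal J(\hat u)|\le C\,Q(u)^{3/2}.
$$

(ii) *Assume (H2). If $\psi\in\mathsf P$ and $u^m_k=\psi(k/m)$, then $mI(u^m)\to\mathcal I(\psi)$ and $mJ(u^m)\to\mathcal J(\psi)$ as the real number $m$ tends to infinity.*

Consider the best constants
$$
\kappa_{\mathsf m}(v)=\sup_{u\in\mathsf S\setminus\{0\}}\frac{J(u)}{I(u)},\qquad
\kappa_{\mathsf t}(v)=\sup_{\psi\in\mathsf P\setminus\{0\}}\frac{\mathcal J(\psi)}{\mathcal I(\psi)},
$$
the first under (H1) and the second under (H2). The *moment exponent* and the *tail exponent* are their Hölder conjugates in $[1,\infty]$:
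$$
p_{\mathsf m}(v)=\frac{\kappa_{\mathsf m}(v)}{\kappa_{\mathsf m}(v)-1},\qquad
p_{\mathsf t}(v)=\frac{\kappa_{\mathsf t}(v)}{\kappa_{\mathsf t}(v)-1}.
$$

## 3. Theoretical results

### 3.1. Moments

For $p\ge1$, let
$$
\Psi_v(p)=\tfrac12\sup_{u\in\mathsf S}\{pG(u)-J(u)\}\in[0,\infty].
$$
This function is convex, and it vanishes exactly when $p\le p_{\mathsf m}(v)$.

**Theorem 3.1.** *Assume (H1) and let $1\le p<p'<\infty$. Then*
$$
\mathbb EW^p\le C\,e^{\Psi_v(p')/\varepsilon}\quad\text{for all }\varepsilon,
\qquad\text{and}\qquad
\liminf_{\varepsilon\to0}\varepsilon\log\mathbb EW^p\ge\Psi_v(p).
$$
*In particular, $\sup_\varepsilon\mathbb EW^p<\infty$ if $p<p_{\mathsf m}(v)$. If $p>p_{\mathsf m}(v)$, then $\mathbb EW^p\ge e^{c/\varepsilon}$ for some $c>0$ and all small $\varepsilon$.*

By convexity, $\varepsilon\log\mathbb EW^p\to\Psi_v(p)$ for every $p$, except possibly the right endpoint of $\{\Psi_v<\infty\}$. We do not decide whether the moment of order exactly $p_{\mathsf m}(v)$ stays bounded.

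### 3.2. Tails and rate of convergence

The exponential growth above comes from events of probability $e^{-c/\varepsilon}$. Samples of subexponential size are governed by the second exponent.

**Theorem 3.2.**

(i) *Assume (H1). If $1\le p<p'\le p_{\mathsf t}(v)$ and $p'<\infty$, there is $\gamma>0$, depending only on the model, $p$ and $p'$, such that $\mathbb E(W\wedge e^{\gamma/\varepsilon})^p\le C$ for all $\varepsilon$.*

(ii) *Assume (H2). As $t\to\infty$ and $\varepsilon\log t\to0$,*
$$
\liminf\frac{\log\mathbb P(W>t)}{\log t}\ge-p_{\mathsf t}(v).
$$

*Consequently, under (H1) and in the same regime,*
$$
\frac{\log\mathbb P(W>t)}{\log t}\longrightarrow-p_{\mathsf t}(v).
$$

The limit does not depend on $\delta$. The level $t$ at which it becomes visible may do so, and we do not quantify this.

**Corollary 3.3.** *Let $L\to\infty$ and $\varepsilon\log L\to0$.*

(i) *Under (H1), if $1\le p\le2$ and $p<p_{\mathsf t}(v)$, then $\mathbb E|\hat q_L-q^\varepsilon(x,v)|=O(L^{1/p-1})$.*

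(ii) *Under (H2), if $p>p_{\mathsf t}(v)$, then for any deterministic numbers $m_L$,*
$$
\liminf\mathbb P\big(|\hat q_L-m_L|>\tfrac12L^{1/p-1}\big)\ge\tfrac14.
$$

Thus, under (H1) and when $p_{\mathsf t}<2$, the exact exponent of convergence is $1-1/p_{\mathsf t}$.

### 3.3. Evaluation of the exponents

Let $\operatorname{dist}$ be the Riemannian distance on $\mathsf D$ for the metric $A$.

**Proposition 3.4.** *Under (H1), the following hold.*

(i) *If $S\le a\le\Lambda S$ for a constant positive definite matrix $S$, then $\Lambda/(\Lambda-1)\le p_{\mathsf m}(v)\le p_{\mathsf t}(v)$.*

(ii) *If $a$ is not constant, then $p_{\mathsf m}(v)<\infty$ for all $v$ outside a proper affine subspace.*

(iii) *If $a(z)=s(z)S$, where $s$ is scalar and periodic, then $p_{\mathsf m}(v)=\max s/(\max s-\min s)$ for all $v$.*

*Under (H2), the following hold.*

(iv) $\displaystyle\kappa_{\mathsf t}(v)\ge\sup_{z\in\mathsf D\setminus\{v\}}\frac{A(z)[z-v]}{\operatorname{dist}(v,z)^2}\ge1.$

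(v) *If $A(\cdot)[e]$ is unbounded on a segment $\{v+te:0\le t<t_0\}\subset\mathsf D$ with $t_0<\infty$, then $p_{\mathsf t}(v)=1$.*

By (i), the variance stays bounded whenever $\Lambda<2$. Section 5 shows that the constant $2$ is optimal for both exponents.

**Example 1 (volatility vanishing at a boundary).** Suppose that $a_{ii}(z)\to0$ as $z_i\downarrow0$ along a segment in $\mathsf D$ from $v$, parallel to the $i$th axis. Since $A_{ii}\ge1/a_{ii}$, part (v) gives $p_{\mathsf t}(v)=1$. This applies, at every endpoint, to:

- the Cox–Ingersoll–Ross model and geometric Brownian motion;
- the Heston model, where $a(z)=z_2S$;
- the stochastic Lotka–Volterra model, where $a_{11}(z)=c_1z_1+c_2z_1z_2$.

In these models, used in their original coordinates, $\mathbb EW^p\to\infty$ for every $p>1$. In the regime of Corollary 3.3, the error of $\hat q_L$ is not $O_{\mathbb P}(L^{-\alpha})$ for any $\alpha>0$.

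**Remark 3.5.** Under (H1), bounded corrections to the drift of the proposal change neither exponent. Suppose that $\varepsilon\beta_k(z_K,\dots,z_k)$ is added in (1.1), with $\beta_k$ bounded uniformly in $k$ and $\varepsilon$, as in the ODE-based residual bridge of [14]. The density of the new path law with respect to the old one is $D=\exp\sum_k(e_k^\intercal\xi_k-|e_k|^2/2)$, with $e_k$ predictable and $\sum_k|e_k|^2\le C$. Hence $\mathbb ED^q\le C_q$ for every real $q$. The new weight has moments $\mathbb E[W^pD^{1-p}]$ and tail $\mathbb E[D\,1_{\{W>tD\}}]$. The claim follows from Hölder's inequality and the bound $\mathbb P(|\log D|>\eta\log t)=O(t^{-q})$, valid for all $\eta,q>0$.

## 4. Consequences for the pseudo-marginal PaRIS

We consider [7, Example 2, Case 1] in a strongly mixing setting.

**(H3)** Assumption (H1) holds. The initial law and the emission densities $g_n$ are supported by a nonempty compact set $\mathsf X$ that is the closure of its interior. On $\mathsf X$, the functions $g_n(v)$ and the particle proposal densities $\pi_n(x,v)$ lie between two positive constants. The adjustment weights equal one, and at least two backward draws are used.

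The algorithm uses the estimate $\hat q_L(x,v)g_n(v)$. Its mean $q^\varepsilon(x,v)g_n(v)$ defines a kernel $\mathbf L_n^\varepsilon$, and we write $\phi_n^\varepsilon$ for the associated filters. We shall see that
$$
C^{-1}\le q^\varepsilon\le C\quad\text{on }\mathsf X^2. \tag{4.1}
$$

The noise of the estimate contributes a term $\Sigma_n(h_n)$ to the asymptotic variance in [7, Theorem 4.2], where $h_n=\sum_{m<n}\tilde h_m(x_m,x_{m+1})$ is the additive functional. That central limit theorem assumes a bounded estimator. The expression $\Sigma_n$ is defined in general, since it involves only the kernels $\mathbf L_m^\varepsilon$ and
$$
\varsigma_m^2(x,v)=\frac{g_m(v)}{\pi_m(x,v)}\,\frac{\operatorname{Var}W}{L\,q^\varepsilon(x,v)}.
$$
We use two facts about it. First, by (4.1) and [7, Theorem 4.6],
$$
\limsup_{n\to\infty}n^{-1}\Sigma_n(h_n)\le C\sup_m\|\tilde h_m\|_\infty^2\,\sup_m\|\varsigma_m^2\|_\infty. \tag{4.2}
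$$
Second, $\Sigma_n$ is a sum of nonnegative terms. For $h_n=f(x_n)$, one of them is
$$
\frac{\phi^\varepsilon_{n-1}\mathbf L^\varepsilon_{n-1}\big(\varsigma^2_{n-1}[f-\phi_n^\varepsilon f]^2\big)}{(\phi^\varepsilon_{n-1}\mathbf L^\varepsilon_{n-1}1)^2}. \tag{4.3}
$$

Rejection-based backward sampling at a particle $v$ requires a number $\bar c(v)$ that dominates the estimate for all $x$ and all outcomes. A trial succeeds with probability equal to a weighted average over $x$ of $q^\varepsilon(x,v)g_n(v)/\bar c(v)$.

**Corollary 4.1.** *Assume (H3).*

(i) *If $\inf_{\mathsf X}p_{\mathsf m}>2$ and $\sup_m\|\tilde h_m\|_\infty\le1$, then $\limsup_n n^{-1}\Sigma_n(h_n)\le C/L$ for all $\varepsilon$.*

(ii) *If $\inf_{\mathsf X}p_{\mathsf m}<2$, $n\ge2$, and $h_n$ is a coordinate of $x_n$, then $\Sigma_n(h_n)\ge e^{c/\varepsilon}/L$ for some $c>0$ and all small $\varepsilon$.*

(iii) *If $a$ is not constant, then for almost every $v\in\mathsf X$ there is $c>0$ with the following property. For all small $\varepsilon$ and all $L$, either no finite $\bar c(v)$ exists, or a trial succeeds with probability at most $e^{-c/\varepsilon}$.*

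Since [7] allows biased estimates, one may clip the weights, as in truncated importance sampling [9]. The bias bound [7, Theorem 4.10] requires kernels within $O(\varepsilon)$ of the true ones in total variation. Replacing $W$ by $W\wedge T$ moves the kernels by an amount comparable to
$$
\mathsf b_T=\sup_{x\in\mathsf X}\int_{\mathsf X}\mathbb E(W-T)^+\,dv.
$$

**Corollary 4.2.** *Assume (H3). Let $\bar p=\inf_{\mathsf X}p_{\mathsf t}$ and $T=\varepsilon^{-\alpha}$ with $\alpha>0$, and let $\varepsilon\to0$.*

(i) *If $\alpha>1/(\bar p-1)$, then $\mathsf b_T=O(\varepsilon)$. If $\alpha<1/(\bar p-1)$, then $\mathsf b_T/\varepsilon\to\infty$.*

(ii) *After clipping, with $\bar c(v)=Tg_n(v)$, a trial succeeds with probability at least $\varepsilon^\alpha/C$. Moreover, $\sup_m\|\varsigma_m^2\|_\infty=O(\varepsilon^{-\alpha(2-p)})$ for each $p\in[1,2]$ with $p<\bar p$.*

When $\bar p>2$, clipping therefore gives a bounded variance and a polynomial cost without changing the order of the bias. This holds even if $\inf_{\mathsf X}p_{\mathsf m}<2$.

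## 5. Explicit examples

Let $d=1$ and let the drift be any bounded measurable function.

**Example 2 (periodic volatility).** Let $\sigma(z)=1+\beta\sin z$ with $0<\beta<1$. Proposition 3.4(iii) gives
$$
p_{\mathsf m}=\frac{(1+\beta)^2}{4\beta}.
$$
The variance stays bounded if $\beta<3-2\sqrt2\approx0.172$ and explodes if $\beta>3-2\sqrt2$.

The mean of $1/\sigma$ over a period is $(1-\beta^2)^{-1/2}$. Letting $z\to\infty$ along the minima of $\sigma$ in Proposition 3.4(iv) gives $p_{\mathsf t}\le(1+\beta)/(2\beta)$. For $\beta=1/2$, the exponent of convergence of $\hat q_L$ thus lies in $[1/9,1/3]$.

**Example 3 (the bound $\Lambda/(\Lambda-1)$ is optimal for tails).** Let $a=\Lambda$ on $\{|z-v|\le R\}$ and $a=1$ on $\{|z-v|\ge R+1\}$, with linear interpolation. Then
$$
\kappa_{\mathsf t}(v)\ge\frac{(R+1)^2}{(R/\sqrt\Lambda+1)^2}\longrightarrow\Lambda\qquad(R\to\infty).
$$

**Example 4 (the exponents differ).** Let $a=1$ on $\{|z-v|\le10\}$ and $a=4$ on $\{|z-v|\ge11\}$, with linear interpolation. The sequence $(0,11,10,10,\dots)$ has $J=122$ and $G=363/4$. Hence $4/3\le p_{\mathsf m}(v)<1.35$.

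On the other hand, integration by parts gives
$$
\mathcal J(\psi)-\mathcal I(\psi)=\int_0^\infty\frac{V(\psi(s))}{s^2}\,ds,\qquad
V(u)=\int_0^u2w\{A(v+u)-A(v+w)\}\,dw .
$$
Here $V\le0$, so $p_{\mathsf t}(v)=\infty$. The variance grows at least exponentially, although every weak limit point of $W$ has moments of all orders.

## Appendix A. Proofs of Lemmas 2.1 and 2.2 and Proposition 3.4

*Proof of Lemma 2.1.* For $k\ge2$, expanding the squares gives
$$
k(k-1)B_k\Big[\frac{u_k}k-\frac{u_{k-1}}{k-1}\Big]-B_k[u_k-u_{k-1}]=\frac{B_k[u_{k-1}]}{k-1}-\frac{B_k[u_k]}{k}. \tag{A.1}
$$
Summing over $k$ and subtracting $B_1[u_1]$ yields (2.1).

In (1.2), the Gaussian exponents of $r^\varepsilon$ are $-1/(2\varepsilon)$ times the terms of $J(u)$ with $2\le k\le K$. The remaining terms of $J(u)$ sum to $A(x)[x-v]/K$. All determinants except the one at $z_1$ cancel, and $\prod_{k=2}^K(k-1)/k=1/K$. Hence (2.2) holds with
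$$
R_0=-\frac d2\log(2\pi\delta)+\frac12\log\det A(z_1)-\frac{A(x)[x-v]}{2\delta}-\frac\varepsilon2\sum_{k=1}^KA(z_k)[b(z_k)].\qquad\square
$$

*Proof of Lemma 2.2.* On $(k-1,k)$ we have $\dot{\hat u}(s)-\hat u(s)/s=\{(k-1)u_k-ku_{k-1}\}/s$, which vanishes for $k=1$. Since $\int_{k-1}^ks^{-2}ds=1/(k(k-1))$ for $k\ge2$,
$$
I_B(u)=\int_0^\infty B_{\lceil s\rceil}[\dot{\hat u}]\,ds,\qquad
J_B(u)=\int_0^\infty B_{\lceil s\rceil}[\dot{\hat u}-\hat u/s]\,ds .
$$
Part (i) follows because $|A(v+\hat u(s))-A(v+u_{\lceil s\rceil})|\le CQ(u)^{1/2}$ and $J_{\mathrm{Id}}=Q$.

For (ii), put $\psi_m(s)=\hat u^m(ms)$. Then $\psi_m\to\psi$ uniformly and $\dot\psi_m\to\dot\psi$ almost everywhere. Also $|\dot\psi_m(s)|+|\psi_m(s)|/s\le C_\psi(1\wedge s^{-1})$. Rescale time in the two integrals and apply dominated convergence. $\square$

*Proof of Proposition 3.4.* (i) We have $J\le J_{S^{-1}}=I_{S^{-1}}\le\Lambda I$, so $\kappa_{\mathsf m}\le\Lambda$. Lemma 2.2(ii) gives $\kappa_{\mathsf t}\le\kappa_{\mathsf m}$.

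(ii) For $u=(0,z-v,z'-v,z'-v,\dots)$,
$$
G(u)=(A(z')-A(z))[z-v],\qquad I(u)=A(z)[z-v]+A(z')[z'-z]. \tag{A.2}
$$
Suppose that $p_{\mathsf m}(v)=\infty$, so that $G\le0$. Letting $z\to v$ along rays shows that $A(z')\le A(v)$ for all $z'$. Taking $z'=v$ then gives $(A(v)-A(z))(z-v)=0$, because this matrix is positive semidefinite.

If this holds at affinely independent points $v_0,\dots,v_d$, the matrices $A(v_i)$ all coincide. Moreover, $A(v_0)-A(z)$ annihilates every $v_i-v_0$. Thus $A$ is constant.

(iii) In (A.2), let $z$ maximise $s$ and let $z'$ minimise it. Translate both by a period tending to infinity. Then $J/I\to\max s/\min s$, which matches (i).

(iv) Follow an almost shortest path from $v$ to $z$ at constant Riemannian speed during $[0,1]$, and then stop. Then $\mathcal I$ is the squared length, and $\mathcal J\ge\int_1^\infty A(z)[z-v]s^{-2}ds=A(z)[z-v]$. Using straight segments and letting $z\to v$ shows that the supremum is at least one.

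(v) Let $F(t)=\int_0^tA(v+re)[e]^{1/2}dr\ge\operatorname{dist}(v,v+te)$. If $\kappa_{\mathsf t}<\infty$, part (iv) gives $tF'(t)\le\sqrt{\kappa_{\mathsf t}}\,F(t)$. By Gronwall's lemma, $F$ and then $F'$ are bounded on $[t_0/2,t_0)$. This contradicts the assumption. $\square$

## Appendix B. The controlled bridge

We assume (H1) throughout this appendix. Analysing importance weights through stochastic control is an established idea; see [5]. What is needed here is an expansion of $\log W$ whose error is uniform in both the step size and the control.

Let $\mathcal G_K\subset\dots\subset\mathcal G_1$ be $\sigma$-fields such that $\xi_k$ is $\mathcal G_{k-1}$-measurable and independent of $\mathcal G_k$. A *control* is a family $c=(c_k)_{k=2}^K$ in which $c_k$ is $\mathcal G_{k-1}$-measurable. Put $\|c\|^2=\sum_k|c_k|^2$. Constants below do not depend on the control.

Run (1.1) with $\xi_k+c_k$ in place of $\xi_k$, and let $W^c$ be the function (1.2) evaluated at the resulting path. Write $u_k=z_{k\wedge K}-v$, $\mathbf A_k=A(v+u_k)$ and $\sigma_k=\sigma(z_k)$. Then
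$$
\frac{u_{k-1}}{k-1}-\frac{u_k}k=\sqrt{\frac{\varepsilon}{k(k-1)}}\;\sigma_k(\xi_k+c_k),\qquad 2\le k\le K. \tag{B.1}
$$
Therefore $u=y+\nu$, where for $1\le k\le K$,
$$
y_k=k\sum_{j=k+1}^K\sqrt{\frac{\varepsilon}{j(j-1)}}\,\sigma_jc_j,\qquad
\nu_k=\frac kK(x-v)+k\sum_{j=k+1}^K\sqrt{\frac{\varepsilon}{j(j-1)}}\,\sigma_j\xi_j .
$$
Both sequences vanish at $0$ and are extended as constants beyond $K$. By construction and Lemma 2.1,
$$
J_{\mathbf A}(y)=\varepsilon\|c\|^2,\qquad Q(y)=J_{\mathrm{Id}}(y)\le a_+\varepsilon\|c\|^2,\qquad |y_k|\le\sqrt{a_+k\varepsilon}\,\|c\|. \tag{B.2}
$$

Let $\nu(\cdot)$ be the piecewise linear function with $\nu(k\varepsilon)=\nu_k$, and let $H$ be its Hölder constant of order $1/3$.

**Lemma B.1.** *For every $q\ge2$, $\|\nu_k-\nu_j\|_q\le C_q\sqrt{\varepsilon|k-j|}$ and $\|H\|_q\le C_q$.*

*Proof.* For $0\le j<k\le K$, the random part of $\nu_k-\nu_j$ is a linear combination of the martingale differences $\sigma_i\xi_i$. Its coefficients are deterministic, and their squares sum to at most
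$$
\varepsilon\{(k-j)^2/k+j(k-j)/k\}=\varepsilon(k-j).
$$
The inequalities of Burkholder and Minkowski give the first bound. It extends to the interpolant, and Kolmogorov's continuity criterion with $q>6$ gives the second. $\square$

**Lemma B.2.** *For every $\eta>0$ there is $C_\eta$ such that, whenever $\mathbb E\|c\|^2<\infty$,*
$$
\mathbb E\Big|\log W^c-\frac{G_{\mathbf A}(y)}{2\varepsilon}\Big|\le\eta\,\mathbb E\|c\|^2+C_\eta .
$$

*Proof.* Put $B_k=\mathbf A_k-A(v)$. Then $G_{\mathbf A}=G_B$ by (2.1), and $|B_k|\le C(1\wedge|u_k|)$. Let $U_k,Y_k,N_k$ be $u_k,y_k,\nu_k$ divided by $k\sqrt\varepsilon$. Set $\theta_k=\sqrt{(k-1)/k}$, $\xi_1=c_1=0$ and $\zeta_k=\sigma_k(\xi_k+c_k)$. By (A.1) and (B.1),
$$
\frac{G_B(u)}\varepsilon=\sum_{k=1}^K\Big\{-B_k[U_k]+2\theta_kU_k^\intercal B_k\zeta_k+\frac{B_k[\zeta_k]}k\Big\}+\frac{B_K[x-v]}\delta .
$$
The same formula holds for $y$, with $(Y_k,\sigma_kc_k)$ in place of $(U_k,\zeta_k)$ and without the last term. Subtracting gives
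$$
\frac{|G_B(u)-G_B(y)|}{\varepsilon}\le|M|+C+C\sum_{k=1}^K|B_k|\big\{(|Y_k|+|c_k|)\Gamma_k+\Gamma_k^2\big\}, \tag{B.3}
$$
where
$$
M=2\sum_{k=2}^K\theta_kU_k^\intercal B_k\sigma_k\xi_k,\qquad \Gamma_k=|N_k|+\frac{|\xi_k|}{\sqrt k}.
$$

Let $V=\sum_{k\le K}|B_k|\Gamma_k^2$. Hardy's inequality and (B.2) give $\sum_k|Y_k|^2\le4Q(y)/\varepsilon\le C\|c\|^2$. By Cauchy–Schwarz, the sum in (B.3) is at most $C(\|c\|\sqrt V+V)$.

Next, $|B_k|\le C(\sqrt{k\varepsilon}\,\|c\|+|\nu_k|)$, so
$$
V\le(1+\|c\|)Z,\qquad Z=C\sum_{k=1}^K(\sqrt{k\varepsilon}+|\nu_k|)\Gamma_k^2 .
$$
Lemma B.1 gives $\|\Gamma_k\|_q\le C_qk^{-1/2}$, and hence $\|Z\|_2\le C\sum_{k\le K}\sqrt{\varepsilon/k}\le C$. Two applications of Young's inequality now bound the last term of (B.3) by $\eta\|c\|^2+C_\eta(1+Z^2)$.

The variables $U_k,B_k,\sigma_k$ are $\mathcal G_k$-measurable. Thus $M$ is a sum of martingale differences, and
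$$
\mathbb EM^2\le C\sum_k\mathbb E|B_k|^2|U_k|^2\le C\,\mathbb E(\|c\|^2+V)\le C(1+\mathbb E\|c\|^2).
$$

It remains to treat the drift term in (2.2). We have $z_{k-1}-z_k=-u_k/k+\sqrt\varepsilon\,\theta_k\zeta_k$. The part involving $\xi$ is a martingale with bounded variance. The rest is at most $C\|c\|+C\sum_{k\le K}|\nu_k|/k$, and the last sum has bounded mean.

Hence $M$ and the drift term have $L^1$ norms at most $C(1+\mathbb E\|c\|^2)^{1/2}\le\eta\,\mathbb E\|c\|^2+C_\eta$. Rescaling $\eta$ completes the proof. $\square$

We need two deterministic estimates. For $0<h\le\delta$, define
$$
\nu^h(s)=\Big(1\wedge\frac sh\Big)\frac1h\int_h^{2h}\nu(s+t)\,dt,\qquad \nu_k^h=\nu^h(k\varepsilon).
$$
Then $\nu^h_0=0$, and $\nu^h_k=x-v$ for $k\ge K$. Using $\nu(0)=0$, one has $|\nu^h-\nu|\le2Hh^{1/3}$ and $|\dot\nu^h|\le3Hh^{-2/3}$. Therefore
$$
\sup_k|\nu_k^h-\nu_k|\le2Hh^{1/3},\qquad Q(\nu^h)\le9\delta\varepsilon H^2h^{-4/3}. \tag{B.4}
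$$
If $h$ is deterministic and $h\ge\varepsilon$, then $\nu^h_{k-1}$ is $\mathcal G_k$-measurable.

Finally, let $F$ stand for $I$ or $J$, let $B,B'$ be sequences of values of $A$, and let $w,w'\in\mathsf S$. Since $F_{\mathrm{Id}}=Q$, Cauchy–Schwarz gives, for $0<\eta\le1$,
$$
|F_B(w)-F_{B'}(w')|\le C\Big(\eta+\sup_k|B_k-B_k'|\Big)Q(w)+\frac C\eta\,Q(w-w'). \tag{B.5}
$$

## Appendix C. Proofs of Theorems 3.1 and 3.2

Both theorems follow from one upper bound and one lower bound. Let $\Psi_v^R(p)\ge0$ be defined like $\Psi_v(p)$, with the supremum restricted to $Q(u)\le R$.

**Lemma C.1.** *Assume (H1), let $1\le p<p'<\infty$, and put $C_0=4a_+p'+2$. For all $\lambda>0$ and all $\varepsilon$,*
$$
\log\mathbb E(W\wedge e^\lambda)^p\le\varepsilon^{-1}\Psi_v^{C_0\varepsilon\lambda}(p')+C,
$$
*where $C$ does not depend on $\lambda$.*

*Proof.* The Boué–Dupuis formula [2] states that, for a Brownian motion $\beta$ on a finite interval and a bounded Borel functional $\Phi$,
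$$
\log\mathbb Ee^{\Phi(\beta)}=\sup_\upsilon\mathbb E\Big[\Phi\Big(\beta+\int_0^\cdot\upsilon\Big)-\frac12\int|\upsilon|^2\Big].
$$
The supremum is over progressively measurable $\upsilon$ with $\mathbb E\int|\upsilon|^2<\infty$.

Take $\xi_k=\beta_{K-k+1}-\beta_{K-k}$ and $c_k=\int_{K-k}^{K-k+1}\upsilon$. Then $c$ is a control with $\|c\|^2\le\int|\upsilon|^2$. Writing $f^c=\lambda\wedge\log^+W^c$, we obtain
$$
\log\mathbb E(W\wedge e^\lambda)^p\le\sup_c\mathbb E\big[pf^c-\tfrac12\|c\|^2\big], \tag{C.1}
$$
where the supremum is over square-integrable controls.

Fix such a control and $\eta\in(0,1)$. Choose the random scale $h=\delta\wedge(\eta/(1+H))^3$, and put
$$
\tilde y=y+\nu^h,\qquad \Delta=Q(\nu^h)/\varepsilon.
$$
The sequence $\tilde y$ is used only pathwise, so it need not be adapted. By (B.4) and Lemma B.1, $\sup_k|u_k-\tilde y_k|\le2\eta$ and $\mathbb E\Delta\le C_\eta$. Hence (B.2) and (B.5) give
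$$
|J(\tilde y)-\varepsilon\|c\|^2|+|G(\tilde y)-G_{\mathbf A}(y)|\le\varepsilon\,(C\eta\|c\|^2+C_\eta\Delta). \tag{C.2}
$$

Let $\mathcal R=|\log W^c-G_{\mathbf A}(y)/(2\varepsilon)|$. We claim that
$$
p'f^c-\tfrac12\|c\|^2\le\varepsilon^{-1}\Psi_v^{C_0\varepsilon\lambda}(p')+C\eta\|c\|^2+C_\eta\Delta+p'\mathcal R. \tag{C.3}
$$
There are three cases.

- If $W^c\le1$ or $\|c\|^2\ge2p'\lambda$, the left side is nonpositive.
- If $\Delta\ge\lambda$, the left side is at most $p'\Delta$.
- Otherwise, $Q(\tilde y)\le2Q(y)+2\varepsilon\Delta\le C_0\varepsilon\lambda$ and $f^c\le G_{\mathbf A}(y)/(2\varepsilon)+\mathcal R$. The claim then follows from (C.2).

Multiply (C.3) by $p/p'$, take expectations and apply Lemma B.2. This gives
$$
\mathbb E\big[pf^c-\tfrac12\|c\|^2\big]\le\varepsilon^{-1}\Psi_v^{C_0\varepsilon\lambda}(p')+\Big(C\eta-\frac{p'-p}{2p'}\Big)\mathbb E\|c\|^2+C_\eta .
$$
Choose $\eta$ so that the bracket is negative, and use (C.1). $\square$

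**Lemma C.2.** *Assume (H2). Along a sequence with $\varepsilon\to0$ and $\lambda\to\infty$, let $u^\varepsilon\in\mathsf S$ equal a fixed vector $w$ for $k\ge K/4$. Suppose that all $v+u_k^\varepsilon$ lie in a fixed compact subset of $\mathsf D$, and that*
$$
\frac{I(u^\varepsilon)}{2\varepsilon\lambda}\to\mathsf i<\infty,\qquad\frac{J(u^\varepsilon)}{2\varepsilon\lambda}\to\mathsf j<\infty .
$$
*Then, for every $\eta>0$,*
$$
\liminf\lambda^{-1}\log\mathbb P\big(|\lambda^{-1}\log W-(\mathsf j-\mathsf i)|\le\eta\big)\ge-\mathsf j .
$$

*Proof.* Choose a Lipschitz path $\rho$ that vanishes on $[0,\delta/2]$, equals $x-v-w$ on $[\delta,\infty)$, and keeps $v+w+\rho$ in $\mathsf D$. Put $\bar u_k=u_k^\varepsilon+\rho(k\varepsilon)$. All points $v+\bar u_k$ lie in a fixed compact set $\mathsf C\subset\mathsf D$. We bound from below the probability of
$$
E=\Big\{|\lambda^{-1}\log W-(\mathsf j-\mathsf i)|\le\eta,\ \ \sup_k|u_k-\bar u_k|\le\eta\Big\}.
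$$

Let $\chi$ be a smooth $[0,1]$-valued cutoff, compactly supported in $\mathsf D$ and equal to one near $\mathsf C$. For small $\eta$, the probability of $E$ is unchanged when $(a,b)$ is replaced by $(\chi a+(1-\chi)\mathrm{Id},\chi b)$. We may therefore assume (H1).

Take $\mathcal G_k=\sigma(\xi_j:j>k)$ and $h=\varepsilon\vee\lambda^{-1/2}$. We steer the bridge so that $y=\bar u-\nu^h$. This sequence vanishes at $0$ and from $K$ onwards, and its value at $k-1$ is $\mathcal G_k$-measurable. It is realised by the recursively defined, $\mathcal G_k$-measurable controls
$$
c_k=\sqrt{\frac{k(k-1)}\varepsilon}\;\sigma_k^{-1}\Big(\frac{y_{k-1}}{k-1}-\frac{y_k}k\Big).
$$
For the controlled path, (B.4) and Lemma B.1 give
$$
\sup_k|u_k-\bar u_k|\le2Hh^{1/3},\qquad \mathbb E\,Q(y-u^\varepsilon)=O(\varepsilon h^{-4/3})=o(\varepsilon\lambda).
$$
Also $Q(u^\varepsilon)=O(\varepsilon\lambda)$. By (B.5), $F_{\mathbf A}(y)-F_{\mathbf A}(u^\varepsilon)=o(\varepsilon\lambda)$ in $L^1$ for $F\in\{I,J\}$.

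For $k\le K/2$ we have $|\mathbf A_k-A(v+u_k^\varepsilon)|\le CHh^{1/3}$. The indices $k>K/2$ contribute only $O(|w|^2/K)=O(\varepsilon)$ to $F_{\mathbf A}(u^\varepsilon)$ and to $F(u^\varepsilon)$. Hence $F_{\mathbf A}(u^\varepsilon)-F(u^\varepsilon)=o(\varepsilon\lambda)$ in $L^1$ as well. By (B.2) and Lemma B.2,
$$
\frac{\|c\|^2}{2\lambda}\to\mathsf j,\qquad\frac{\log W^c}\lambda\to\mathsf j-\mathsf i\qquad\text{in }L^1 .
$$

Let $\mathbb P^c$ be the law of $\xi+c$. We have shown that $\mathbb P^c(E)\to1$. Since $c$ is predictable, the relative entropy of $\mathbb P^c$ with respect to the law of $\xi$ is $\frac12\mathbb E\|c\|^2$. The entropy inequality gives
$$
\log\mathbb P(E)\ge-\frac{\frac12\mathbb E\|c\|^2+\log2}{\mathbb P^c(E)}=-(\mathsf j+o(1))\lambda.\qquad\square
$$

*Proof of Theorem 3.1.* For the upper bound, use $\Psi_v^R\le\Psi_v$ in Lemma C.1 and let $\lambda\to\infty$.

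For the lower bound, fix $u\in\mathsf S$ and apply Lemma C.2 with $u^\varepsilon=u$ and $\lambda=1/\varepsilon$. This gives
$$
\liminf_{\varepsilon\to0}\varepsilon\log\mathbb EW^p\ge\tfrac12\{pG(u)-J(u)\}.
$$
Take the supremum over $u$. $\square$

*Proof of Theorem 3.2.* (i) Let $p''=(p+p')/2$. Since $\kappa_{\mathsf t}(v)\le p'/(p'-1)$ and $\mathcal I(\hat u)\ge Q(u)/a_+$, Lemma 2.2(i) gives
$$
p''G(u)-J(u)=(p''-1)J(u)-p''I(u)\le-\frac{p'-p''}{(p'-1)a_+}\,Q(u)+CQ(u)^{3/2}.
$$
Thus $\Psi_v^R(p'')=0$ for some $R>0$ that does not depend on $v$. Apply Lemma C.1 with exponents $(p,p'')$ and $\lambda=R/(C_0\varepsilon)$.

(ii) We may assume that $\kappa_{\mathsf t}(v)>1$. Take $\psi\in\mathsf P$ and $\tau$ with $0<2\tau<\mathcal J(\psi)-\mathcal I(\psi)$. Put
$$
\lambda=\log t,\qquad m=\frac{\tau}{\varepsilon\lambda},\qquad u^\varepsilon_k=\psi(k/m).
$$
Then $m\to\infty$ and $m=o(K)$. By Lemma 2.2(ii), Lemma C.2 applies with $\mathsf i=\mathcal I(\psi)/(2\tau)$ and $\mathsf j=\mathcal J(\psi)/(2\tau)$. Since $\mathsf j-\mathsf i>1$,
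$$
\liminf\frac{\log\mathbb P(W>t)}{\log t}\ge-\frac{\mathcal J(\psi)}{2\tau}.
$$
Let $2\tau\uparrow\mathcal J(\psi)-\mathcal I(\psi)$. The infimum of $\mathcal J/(\mathcal J-\mathcal I)$ over such paths is $p_{\mathsf t}(v)$, which proves (ii).

The final assertion follows from (i), (ii) and Markov's inequality. $\square$

## Appendix D. Proofs of the corollaries

Under (H1), Theorem 3.1 and Proposition 3.4(i) provide $p_1>1$, independent of $v$, with $\mathbb EW^{p_1}\le C$. Write $W'=W\wedge e^{\gamma/\varepsilon}$, with $\gamma$ as in Theorem 3.2(i). Then
$$
\mathbb E(W-W')\le Ce^{-(p_1-1)\gamma/\varepsilon}. \tag{D.1}
$$

*Proof of Corollary 3.3.* (i) For independent centred variables $Z_i$ and $1\le p\le2$, the inequality of [13] reads $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$. Applied to copies of $W'-\mathbb EW'$, it gives an error of order $L^{1/p-1}$. The remainder (D.1) is smaller than every power of $1/L$.

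(ii) Let $t=L^{1/p}$, and let $\tilde W$ be an independent copy of $W$. Lemma C.2 with $u^\varepsilon=0$ and $\lambda=\log t$ gives $\mathbb P(\tilde W\le t)\ge t^{-o(1)}$. Together with Theorem 3.2(ii), this yields
$$
L\,\mathbb P(|W-\tilde W|>t)\ge L\,\mathbb P(W>2t)\,\mathbb P(\tilde W\le t)\ge t^{\,p-p_{\mathsf t}-o(1)}\to\infty .
$$
Hence $\max_{i\le L}|W_i-\tilde W_i|>t$ with probability tending to one. By Lévy's inequality for symmetric summands, $|\sum_i(W_i-\tilde W_i)|>t$ with probability at least $1/2-o(1)$. On that event, one of the two identically distributed sums is farther than $t/2$ from $Lm_L$. $\square$

*Proof of Corollary 4.1.* The upper bound in (4.1) follows from $\mathbb EW^{p_1}\le C$. Lemma B.2 with $c=0$ gives $\mathbb E|\log W|\le C$, and Jensen's inequality gives the lower bound.

(i) Theorem 3.1 bounds $\mathbb EW^2$ uniformly on $\mathsf X^2$. Now apply (4.2).

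(ii) The map $v\mapsto\Psi_v(2)$ is a supremum of continuous functions. It therefore exceeds some $2c>0$ on a ball $O\subset\mathsf X$. Choose two balls $O_1,O_2\subset O$ on which the ranges of the coordinate $f$ are a positive distance apart. Whatever the value of $\phi_n^\varepsilon f$, the function $|f-\phi_n^\varepsilon f|$ is bounded below by a fixed positive constant on one of them.

For $n\ge2$, the density of $\phi^\varepsilon_{n-1}$ is bounded below on $\mathsf X$, by (4.1). Hence (4.3) is at least
$$
\frac1{CL}\min_{i=1,2}\int_{\mathsf X\times O_i}\operatorname{Var}W\,dx\,dv .
$$
By Theorem 3.1, $e^{-c/\varepsilon}\operatorname{Var}W\to\infty$ pointwise on $\mathsf X\times O$. Fatou's lemma gives the claim.

(iii) The variables $\hat q_L$ and $W$ have the same essential supremum, which is at least $\|W\|_p$ for every $p$. By Proposition 3.4(ii), for almost every $v$ we may take a finite $p>p_{\mathsf m}(v)$. Apply Theorem 3.1 at any fixed $x\in\mathsf X$, and use (4.1). $\square$

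*Proof of Corollary 4.2.* For $1\le p<\bar p$ and small $\varepsilon$,
$$
(W-T)^+\le T^{1-p}(W')^p+(W-W').
$$
Theorem 3.2(i) and (D.1) give $\mathbb E(W-T)^+\le CT^{1-p}$ uniformly on $\mathsf X^2$. This proves the first half of (i).

For the second half, choose $p>\bar p$ with $\alpha(p-1)\le1$. The function $\kappa_{\mathsf t}$ is a supremum of continuous functions of $v$. So $\{p_{\mathsf t}<p\}$ is open and meets $\mathsf X$ in a set of positive measure. On that set, for fixed $x$, Theorem 3.2(ii) gives
$$
T^{p-1}\,\mathbb E(W-T)^+\ge T^p\,\mathbb P(W>2T)\to\infty .
$$
By Fatou's lemma, $T^{p-1}\mathsf b_T\to\infty$. Since $T^{p-1}\le1/\varepsilon$ for $\varepsilon\le1$, this proves (i).

Finally, $\bar p>1$ by Proposition 3.4(i). The first estimate and (4.1) therefore give $\mathbb E(W\wedge T)\ge C^{-1}$ on $\mathsf X^2$ for small $\varepsilon$. This yields the bound on the acceptance probability. The bound on $\varsigma_m^2$ follows from $\mathbb E(W\wedge T)^2\le T^{2-p}\,\mathbb E(W')^p$. $\square$
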